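\documentclass[twocolumn,amsmath,amssymb]{revtex4}
\usepackage{bm}
\newcommand{\tO}{\widetilde O}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\om}{\boldsymbol{\omega}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\ob}{\bar{\boldsymbol{o}}}
\newcommand{\bv}{\mathbf{v}}
\newtheorem{theorem}{Theorem}

\begin{document}

\title{Nearly Optimal Quantum Dimensionality Reduction by Linear Discriminant Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Linear discriminant analysis (LDA) maps $M$ labelled vectors from dimension $D$ to a smaller dimension $d$. Yu, Guo and Lin proposed a quantum algorithm that outputs the reduced data as a quantum state. For polylogarithmic $d$ its stated runtime is $\tO(\sqrt D\,(k_\lambda^{3.5}\epsilon_\lambda^{-3}+k_\sigma^{4.5}\epsilon_\sigma^{-3}))$, where $k_\lambda,k_\sigma$ are effective condition numbers and $\epsilon_\lambda,\epsilon_\sigma$ are eigenvalue resolutions. In this paper, we determine the complexity of this task up to logarithmic factors. Firstly, for centered data with classes of comparable sizes, we prepare the state in the same memory model in time $\tO(k_\sigma/\epsilon_\lambda)$. There is no additional polynomial factor in $D$, $d$ or the number of classes, and the dependence on the output error is polylogarithmic. Secondly, we prove that $\Omega(k_\sigma/\epsilon_\lambda)$ queries are necessary, for every $d$. For uncentered or unbalanced data the runtime gains one explicit factor, which is also necessary when $d$ is polylogarithmic.
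\end{abstract}

\maketitle

\section{\label{sec:1}Introduction}

Many learning tasks begin by replacing high-dimensional data with a few informative features. When the data carry class labels, the standard linear method is Fisher's linear discriminant analysis (LDA) \cite{Bishop}. It keeps the directions in which the classes are far apart relative to their internal spread. Finding these directions requires a generalized eigenvalue problem, which is expensive for large data sets.

Quantum algorithms for dimensionality reduction started with quantum principal component analysis (PCA) \cite{LMR}. Cong and Duan \cite{CD} prepared the LDA directions as quantum states. C.-H. Yu \emph{et al.} \cite{YGLW} showed, for PCA, how to output the reduced data themselves in amplitude encoding, as later quantum algorithms usually require. K. Yu, Guo and Lin \cite{YGL} posed this task for LDA. For $M$ vectors in dimension $D$ and a polylogarithmic target dimension $d$, their stated runtime is
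\begin{equation}
\tO\big(\sqrt D\,(k_\lambda^{3.5}\epsilon_\lambda^{-3}+k_\sigma^{4.5}\epsilon_\sigma^{-3})\big).
\label{eq:old}
\end{equation}
Here $k_\sigma,\epsilon_\sigma$ are the effective condition number and the eigenvalue resolution for the square root of the within-class scatter, and $k_\lambda,\epsilon_\lambda$ are those for the discriminant eigenproblem. For general $d$ there is also a term $d\,k_\lambda^{3.5}\epsilon_\lambda^{-3}$.

Later work has mostly concerned the eigenproblem or variants of LDA. Liu \emph{et al.} \cite{Liu} built block-encodings of the scatter matrices. Li \emph{et al.} \cite{Li} treated a matrix exponential variant with digitally encoded output of error $\epsilon$, at a cost containing the factor $d\sqrt D/\epsilon$. Low \cite{Low} estimated a generalized eigenvalue from a supplied state. Ahammad \cite{QPSVT} showed that estimating generalized singular values of a block-encoded pair to precision $\eta$ costs $\widetilde\Theta(\kappa/\eta)$, with $\kappa$ the condition number of the stacked pair. That work also treats LDA with fewer samples than features, a regime we handle by regularization. Chia \emph{et al.} \cite{Chia} gave a classical sampling analogue of Ref.~\cite{CD}, so only polynomial speedups should be expected over classical algorithms with comparable access. To our knowledge, the complexity of preparing the reduced data state has remained open. This task goes beyond eigenvalue estimation: the leading eigenvectors must be found, put in order, given reproducible signs and applied coherently to the data.

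In this paper, we prepare the state in time $\tO(\chi k_\sigma/\epsilon_\lambda)$, with polylogarithmic dependence on the output error. The factor $\chi$ measures class imbalance and the offset of the mean, and equals $1$ for centered, balanced data. We also prove the lower bound $\Omega((1+\chi d^{-3/2})k_\sigma/\epsilon_\lambda)$. The two bounds match for every $d$ when $\chi=O(1)$, and for every $\chi$ when $d$ is polylogarithmic.

The main observation is that whitening preserves the ability to prepare individual rows of a matrix. A suitably sampled row then overlaps a given eigenvector by an amount independent of the dimension. This develops the anchor state of Ref.~\cite{YGLW}, where the overlaps are assumed to be large and are divided out after being estimated, at a cost polynomial in the inverse output error. The dependence on $d$ is removed by counting eigenvalues on several scales and by choosing anchors only when they are requested. Other borrowed techniques are credited where they are used.

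Section~\ref{sec:2} reviews LDA and fixes the parameters. Section~\ref{sec:3} describes the algorithm. Section~\ref{sec:4} derives its runtime and states the two theorems, and Sec.~\ref{sec:5} concludes. The appendices contain details of the subroutines and the proof of the lower bound.

\section{\label{sec:2}Review of Classical LDA and Its Parameters}

Let $X\in\mathbb R^{M\times D}$ have rows $\mathbf x_i^T$ with labels $c_i\in\{1,\dots,n\}$. Class $c$ has size $M_c$ and centroid $\bmu_c$, and $\ob$ is the mean of all the data. Put $m=\min_cM_c$ and $m'=\max_cM_c$. Let $A$, $B$ and $C$ be the matrices with rows $\mathbf x_i-\bmu_{c_i}$, $\bmu_c-\ob$ and $\bmu_{c_i}$, respectively. Then $X=A+C$, and the scatter matrices of Refs.~\cite{CD,YGL} are
\begin{equation}
S_W=A^TA,\qquad S_B=B^TB .
\end{equation}
The rows of $A$ sum to zero within each class, so $A^TC=0$. Also $C^TC=\sum_cM_c(\bmu_c-\ob)(\bmu_c-\ob)^T+M\ob\ob^T$. Hence
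\begin{equation}
\begin{gathered}
X^TX=S_W+C^TC,\\
mS_B\preceq C^TC\preceq m'S_B+M\ob\ob^T .
\end{gathered}
\label{eq:sandwich}
\end{equation}
The class sizes enter our algorithm only through Eq.~(\ref{eq:sandwich}). If the rows of $B$ are weighted by $\sqrt{M_c}$, as is also common, its analysis holds with $m=m'=1$.

We allow regularization and write $S=S_W+\gamma I$ with $\gamma\ge0$. If $S$ is singular, we assume that its range contains the centroids. The discriminant directions form a basis of this range with
\begin{equation}
S_B\om_j=\Lambda_jS\om_j,\qquad \om_i^TS\om_j=\delta_{ij},
\label{eq:gep}
\end{equation}
and $\Lambda_1\ge\Lambda_2\ge\cdots$. The normalization is that of Eq.~(4) in Ref.~\cite{YGL}. Put $\Gamma=\sum_j\Lambda_j$ and $\lambda_j=\Lambda_j/\Gamma$, and extend this sequence by zeros. The reduced data are $Y=X(\om_1,\dots,\om_d)$, and the target state is
\begin{equation}
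\ket{\psi_Y}=\frac1{\|Y\|_F}\sum_{i=1}^M\sum_{j=1}^dy_{ij}\ket i\ket j .
\end{equation}

Let $\alpha=\|A\|_F+\sqrt\gamma$, let $\sigma^2$ be the least nonzero eigenvalue of $S$, and let $S^+$ be the pseudoinverse. We are given numbers $k$, $\Delta>0$ and $\chi$ such that
\begin{equation}
\begin{gathered}
k\ge\alpha/\sigma,\qquad \chi^2\ge m'/m+M\ob^TS^+\ob,\\
\lambda_j-\lambda_{j+1}\ge\Delta\quad(1\le j\le d).
\end{gathered}
\label{eq:promise}
\end{equation}
The gaps determine $Y$ up to the signs of its columns, and every choice of signs is a valid answer. They also give
\begin{equation}
\lambda_d\ge\Delta,\qquad d(d+1)\Delta\le2 .
\label{eq:d}
\end{equation}
By Eqs.~(\ref{eq:sandwich}) and (\ref{eq:gep}), for $\gamma=0$ we have
\begin{equation}
\|Y\|_F^2\ge m\sum_{j\le d}\Lambda_j,\qquad \|Y\|_F^2\ge d .
\label{eq:Y}
\end{equation}
For $\gamma>0$ the first inequality still holds, and we assume the second. It follows from the first if the Fisher ratios $m\Lambda_1,\dots,m\Lambda_d$ have average at least $1$.

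\section{\label{sec:3}Quantum Algorithm for the Reduced Data}

For a matrix $H$ with rows $H_i$, let $\ket{H_i}$ be the normalized $i$th row. \emph{Row access} to $H$ consists of the unitaries
\begin{equation}
\begin{split}
U_H&:\ket i\ket0\mapsto\ket i\ket{H_i},\\
V_H&:\ket0\mapsto\sum_i\frac{\|H_i\|}{\|H\|_F}\ket i,
\end{split}
\end{equation}
together with their inverses and controlled versions. Here $U_H$ uses $i$ only as a control, and its action on zero rows is arbitrary. Together they prepare $\ket H=\sum_{i,l}H_{il}\ket i\ket l/\|H\|_F$.

As in Ref.~\cite{YGL}, the residuals, centroids and centroid differences are held in quantum random access memory, in the data structure of Ref.~\cite{KP}. This provides row access to $A,B,C$ in polylogarithmic time, as well as their Frobenius norms. \emph{Cost} counts queries and one- and two-qubit gates. The notation $\tO$ hides polylogarithmic factors in $M,D,k,\chi,1/\Delta$, the inverse error and the number of outputs. As usual, we neglect the rounding of stored numbers and the classical computation of the rotation angles for fixed polynomials.

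A unitary \emph{encodes} $H$ if its block with all ancillas in $\ket0$ equals $H$. In particular, to encode a unit column vector is to prepare it with the correct phase and clean ancillas. We use four standard subroutines.

(P1) Row access to $H$ gives an encoding of $H/\|H\|_F$. Encodings can be transposed, multiplied, and combined linearly with coefficients of total absolute value at most $1$, with one use of each \cite{GSLW}.

(P2) Let $0<\theta\le1$. With $\tO(1/\theta)$ uses of an encoding of $H$, singular value transformation \cite{GSLW} encodes:
\begin{itemize}
\item[(a)] the projector onto $\ker H$, if all nonzero singular values of $H$ are at least $\theta$;
\item[(b)] $H/\theta$, if $\|H\|\le\theta/2$;
\item[(c)] $g(H^TH)$ for a real function $g$ with $g(\lambda)=\theta/(2\sqrt\lambda)$ on $[\theta^2,1]$, if $\theta\le1/2$;
\item[(d)] $H/\|H\|$, if $H$ is a column of norm at least $\theta$.
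\end{itemize}

(P3) Let $0<h\le y=O(1)$ and let $\mathcal I\subseteq[0,y]$ be an interval. With $\tO(\sqrt y/h)$ uses of an encoding of $H$ one can encode $f(H^TH)$, where $0\le f\le1$, $f=1$ on $\mathcal I$, and $f=0$ at distance at least $h$ from $\mathcal I$. We call $f$ a filter for $\mathcal I$ of width $h$.

(P4) If a circuit produces an outcome with probability $p$, then $\tO(1/\eta)$ uses of it and its inverse estimate $\sqrt p$ within $\eta$ \cite{BHMT}.

These operations have error $\delta$ at a price polylogarithmic in $1/\delta$. We describe the algorithm as if they were exact. Appendix~\ref{app:A} justifies this and derives (P3).

\subsection{\label{sec:3.1}Basic ideas}

\subsubsection{\label{sec:white}Whiten the centroids}

Define
\begin{equation}
F=\begin{pmatrix}A\\ \sqrt\gamma\,I\end{pmatrix},\qquad K=BF^+,\qquad \bv_j=F\om_j .
\end{equation}
Then $F^TF=S$, and (P1) encodes $F/\alpha$. By Eq.~(\ref{eq:gep}) the $\bv_j$ are orthonormal, $F^+\bv_j=\om_j$ and $K^TK=\sum_j\Lambda_j\bv_j\bv_j^T$. Therefore $\|K\|_F^2=\Gamma$ and
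\begin{equation}
\begin{split}
\rho&:=K^TK/\Gamma=\sum_j\lambda_j\ket{\bv_j}\bra{\bv_j},\\
\ket K&=\sum_j\sqrt{\lambda_j}\,\ket{\mathbf u_j}\ket{\bv_j},
\end{split}
\label{eq:schmidt}
\end{equation}
where the $\mathbf u_j\in\mathbb R^n$ with $\lambda_j>0$ are orthonormal. We show that \emph{row access to $K$, and a number $\widetilde\Gamma\in[\Gamma,16\Gamma]$, are available at cost $\tO(k)$.} The method adapts the kernel projection approach to linear systems \cite{Dalzell,JLi}. A projector built from two stacked factors is also used in Ref.~\cite{QPSVT}.

(S1.1) Let $E$ be a matrix whose rows lie in the range of $S$. Suppose that $E/\beta$ is encoded, let $t\ge\beta/\alpha$, and put $Z=EF^+$. Consider
\begin{equation}
G=(F^T,\;-E^T/t).
\end{equation}
By (P1) we can encode $G/(2\alpha)$. The matrix $GG^T=S+E^TE/t^2$ dominates $S$ and has the same range. So the nonzero singular values of $G/(2\alpha)$ are at least $1/(2k)$, and (P2a) encodes the projector onto $\ker G$ with $\tO(k)$ uses.

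Since $E=ZF$, this kernel is the orthogonal sum of $\ker F^T\oplus0$ and the range of $Q=\binom{Z^T/t}{I}$. The projector onto the latter is $Q(Q^TQ)^{-1}Q^T$. Its two lower blocks give encodings of
\begin{equation}
JZ/t\quad\text{and}\quad J:=(I+ZZ^T/t^2)^{-1}.
\label{eq:J}
\end{equation}

(S1.2) Suppose a unitary prepares a unit vector $\mathbf b$ in the range of $S$. Put $\mathbf z=(F^+)^T\mathbf b$, so that $1\le\alpha\|\mathbf z\|\le k$. Apply (S1.1) with $E=\mathbf b^T$, $\beta=1$ and $t=2^l/\alpha$ for $0\le l\le\lceil\log_2k\rceil$. This encodes
\begin{equation}
\frac{t\,\mathbf z}{t^2+\|\mathbf z\|^2}\quad\text{and}\quad J=\frac{t^2}{t^2+\|\mathbf z\|^2}.
\label{eq:z}
\end{equation}
All these vectors are positive multiples of $\mathbf z$. One value of $t$ lies in $[\|\mathbf z\|,2\|\mathbf z\|]$, and its vector has norm at least $2/5$. Their average therefore has norm $\Omega(1/\log 2k)$. By (P1) and (P2d) we prepare $\mathbf z/\|\mathbf z\|$, with the correct phase and clean ancillas, at cost $\tO(k)$. The circuit depends on $\mathbf b$ only through the unitary that prepares it.

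(S1.3) Using $U_B$ as that unitary gives $U_K$. Taking $\mathbf b=\ket B$ and replacing $F$ by $I_n\otimes F$ prepares $\ket K$. Following this by $U_K^\dagger$ gives $V_K$.

In the second case $\|\mathbf z\|^2=\Gamma/\|B\|_F^2$. Estimate each $J$ in Eq.~(\ref{eq:z}) within $0.1$ by (P4), and take the least $t$ whose estimate is at least $0.4$. It exists because the largest $t$ has $J\ge1/2$. From $J\ge0.3$ we get $\|\mathbf z\|\le2t$. Either $l=0$, or $J<1/2$ at $t/2$, and in both cases $t\le2\|\mathbf z\|$. Thus $\widetilde\Gamma=4t^2\|B\|_F^2$ lies in $[\Gamma,16\Gamma]$.

\subsubsection{\label{sec:locate}Locate the $j$th eigenvalue}

Fix $j\le d$ and put $h=\Delta/8$. We show that \emph{an estimate $\widetilde\lambda_j$ with $|\widetilde\lambda_j-\lambda_j|\le h$ can be found at cost $\tO(k/\Delta)$}, without finding the other eigenvalues.

Quantum counting of singular values and bisection on a threshold appear in Ref.~\cite{BLZ}. Counting at full resolution would here cost an extra factor $\sqrt j$. In the spirit of variable-time methods \cite{VTAA}, we count the eigenvalues far from the threshold with coarse filters. Only a few eigenvalues need fine ones.

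(S2.1) Fix a threshold $x\in[0,1]$. Put $R=\lceil\log_2(1/h)\rceil$ and $h_r=2^rh$. For $0\le r<R$, let $q_r$ be a filter for $[0,x+h_r]$ of width $h_r$, and define on $[0,1]$
\begin{equation}
\phi_r=(1-q_r^2)\prod_{r<s<R}q_s^2 .
\end{equation}
The function $\phi_r$ vanishes outside $(x+h_r,x+4h_r)$. The sum telescopes to $\sum_r\phi_r=1-\prod_rq_r^2$. It is at most $1$, and it equals $1$ for $\lambda\ge x+2h$. Put
\begin{equation}
T_r=\sum_i\phi_r(\lambda_i),\qquad T_r^{(j)}=\sum_{i\le j}\phi_r(\lambda_i).
\end{equation}
The first $j$ eigenvalues are $\Delta$-separated, so
\begin{equation}
T_r^{(j)}\le1+3h_r/\Delta\le2^{r+1}.
\label{eq:few}
\end{equation}

(S2.2) Let $\theta_r$ be the largest power of two with $\theta_r^2\le(x+h_r)/8$, and let $g$ be given by (P2c) with $\theta=\theta_r$. Prepare $\ket K$. To its second register apply the encodings of $g(\rho),q_{R-1}(\rho),\dots,q_r(\rho)$, each with fresh ancillas. The probability that all of these return their ancillas to zero except the last, which does not, is
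\begin{equation}
\sum_i\lambda_i\,g(\lambda_i)^2\phi_r(\lambda_i)=\theta_r^2T_r/4 .
\end{equation}
This circuit costs $\tO(k\theta_r/h_r)$, because $\sqrt{x+h_s}/h_s$ decreases with $s$ and $h_r=O(\theta_r^2)$. By (P4) we obtain $\widetilde T_r\ge0$ with
\begin{equation}
\big|\widetilde T_r^{1/2}-T_r^{1/2}\big|\le\eta_r:=\frac{2^{-r/2}}{10R}
\end{equation}
at cost
\begin{equation}
\tO\Big(\frac1{\theta_r\eta_r}\cdot\frac{k\theta_r}{h_r}\Big)=\tO\Big(\frac{k}{2^{r/2}\Delta}\Big).
\end{equation}
The sum of these costs over $r$ is $\tO(k/\Delta)$.

(S2.3) Accept $x$ if $\sum_r\widetilde T_r>j-1/2$. Note that $2\eta_r2^{(r+1)/2}+\eta_r^2<1/(3R)$.

Suppose $\lambda_j\ge x+2h$. Then $\sum_rT_r^{(j)}=j$. Since $T_r\ge T_r^{(j)}$, Eq.~(\ref{eq:few}) gives
\begin{equation}
\widetilde T_r\ge T_r^{(j)}-2\eta_r\sqrt{T_r^{(j)}}\ge T_r^{(j)}-\frac1{3R},
\end{equation}
so $x$ is accepted. This needs no gap among the later eigenvalues.

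Suppose instead $\lambda_j\le x+h$. Only indices $i<j$ contribute, so $T_r=T_r^{(j)}$ and $\sum_rT_r\le j-1$. Equation~(\ref{eq:few}) gives $\widetilde T_r\le T_r+1/(3R)$, so $x$ is rejected.

Now bisect over multiples of $h$, treating $0$ as accepted and $h\lceil1/h\rceil$ as rejected. After $O(R)$ tests we have an accepted $x$ with $x+h$ rejected. Then $x+h<\lambda_j<x+3h$, and we output $\widetilde\lambda_j=x+2h$.

\subsubsection{\label{sec:anchor}Anchor the $j$th eigenvector}

We next show that \emph{at cost $\tO(k/\Delta)$ one can find a short classical record from which $\ket{\bv_j}$ is prepared, with a fixed sign and clean ancillas, at cost $\tO(k/\Delta)$.} The estimate $\widetilde\lambda_j$ gives $\lambda_j$ within a constant factor, which suffices to set all parameters below.

(S3.1) Take a filter for $[\widetilde\lambda_j-h,\widetilde\lambda_j+h]$ of width $h$. Every other eigenvalue of $\rho$ is at distance at least $6h$ from this interval. The filter therefore encodes $\Pi_j=\ket{\bv_j}\bra{\bv_j}$, at cost $\tO(k\sqrt{\lambda_j}/\Delta)$.

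(S3.2) By Eq.~(\ref{eq:schmidt}), $(I\otimes\Pi_j)\ket K=\sqrt{\lambda_j}\ket{\mathbf u_j}\ket{\bv_j}$. Normalize this vector by (P2d) and measure the first register. Class $c$ appears with probability $u_{jc}^2$. With $\pi_c=\|K_c\|^2/\Gamma$, its whitened row satisfies
\begin{equation}
\langle\bv_j|K_c\rangle^2=\lambda_ju_{jc}^2/\pi_c .
\end{equation}
Since $\sum_c\pi_c=1$,
\begin{equation}
\Pr\Big[\langle\bv_j|K_c\rangle^2<\frac{\lambda_j}2\Big]=\sum_{c:\,u_{jc}^2<\pi_c/2}u_{jc}^2\le\frac12 .
\end{equation}
Draw logarithmically many classes. For each, estimate $\|\Pi_j\ket{K_c}\|$ within $\sqrt{\lambda_j}/10$ by (P4), and keep the class $c(j)$ with the largest estimate. As $1/\sqrt2-1/5>1/2$, with high probability
\begin{equation}
|\langle\bv_j|K_{c(j)}\rangle|\ge\sqrt{\lambda_j}/2 .
\label{eq:overlap}
\end{equation}
The \emph{record} of $j$ is $\tau_j=(\widetilde\lambda_j,c(j))$. We choose the sign of $\om_j$ to make this overlap positive. Equivalently, $\om_j^T(\bmu_{c(j)}-\ob)>0$.

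(S3.3) Given $\tau_j$, use $U_K$ and (S3.1) to encode $\Pi_j\ket{K_{c(j)}}$. By Eq.~(\ref{eq:overlap}) and (P2d), this prepares $\ket{\bv_j}$.

Each of (S3.2) and (S3.3) uses $\Pi_j$ and the row access to $K$ only $\tO(1/\sqrt{\lambda_j})$ times. The factors $\sqrt{\lambda_j}$ cancel, and each step costs $\tO(k/\Delta)$.

\subsection{\label{sec:3.2}Preparation of the target state}

We now assemble these ingredients. For the moment, suppose that the records $\tau_1,\dots,\tau_d$ have been sampled independently and stored in a table.

(1) \emph{Estimate the column weights.} Compute $\widetilde\Gamma$. Run Sec.~\ref{sec:locate} afresh for the indices $1,2,4,\dots$ up to $d$. For $j\le d$ let $j'$ be the largest power of two not exceeding $j$, and put
\begin{equation}
\ell_j=\min\{1,\widetilde\lambda_{j'}+h\},\qquad a_j=\sqrt{1+m\widetilde\Gamma\ell_j}.
\end{equation}
Then $\lambda_j\le\ell_j\le2\lambda_{\lceil j/2\rceil}$, so $\sum_{j\le d}\ell_j\le4\sum_{j\le d}\lambda_j$. By Eq.~(\ref{eq:Y}),
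\begin{equation}
\|\mathbf a\|^2\le d+64\,m\sum_{j\le d}\Lambda_j\le65\,\|Y\|_F^2 .
\label{eq:a}
\end{equation}

(2) \emph{Prepare the weighted eigenvectors.}

(2.1) Prepare $\sum_ja_j\ket j/\|\mathbf a\|$.

(2.2) Controlled on $j$, read $\tau_j$ into a register.

(2.3) Run (S3.3) controlled on this register, as explained in Appendix~\ref{app:A}, and erase the register by a second read. The result is
\begin{equation}
\ket\Phi=\frac1{\|\mathbf a\|}\sum_{j=1}^da_j\ket{\bv_j}\ket j .
\end{equation}

(3) \emph{Project the data.} Let $Z=CF^+$, and let $P=(I_M,\,0)$ select the first $M$ coordinates. Then $P\bv_j=A\om_j$ and $Z\bv_j=C\om_j$, so
\begin{equation}
X\om_j=(P+Z)\bv_j .
\end{equation}
Equation~(\ref{eq:sandwich}) gives
\begin{equation}
Z^TZ\preceq m'\Gamma\rho+\mathbf s\mathbf s^T,\qquad \|\mathbf s\|^2=M\ob^TS^+\ob,
\label{eq:ZZ}
\end{equation}
where $\mathbf s=\sqrt M(F^+)^T\ob$.

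(3.1) \emph{Encoding.} Put $t=\chi(1+m\widetilde\Gamma)^{1/2}$. The trace of Eq.~(\ref{eq:ZZ}) shows $\|Z\|_F\le t$, and hence $\|C\|_F=\|ZF\|_F\le\alpha t$. Thus (S1.1) applies with $E=C$ and $\beta=\|C\|_F$. The spectrum of $J$ lies in $[1/2,1]$, so (P2c) with $\theta=1/2$ encodes $J^{-1}/4$. Multiplying by $JZ/t$ encodes $Z/(4t)$ at cost $\tO(k)$. The normalization $4t$ is known exactly.

(3.2) \emph{Rescaling.} Let $f_j$ be a filter for $[0,\ell_j]$ of width $\ell_j$. Then $f_j(\rho)\bv_j=\bv_j$, and by Eq.~(\ref{eq:ZZ}),
\begin{equation}
\|Zf_j(\rho)\|^2\le2m'\Gamma\ell_j+\|\mathbf s\|^2\le2\chi^2a_j^2 .
\end{equation}
So (P2b) applies to $Zf_j(\rho)/(4t)$ with $\theta=\chi a_j/t\in[\sqrt{\ell_j},1]$, and it encodes $Zf_j(\rho)/(4\chi a_j)$. Since $\chi a_j\ge1$, (P1) then encodes
\begin{equation}
O_j=\frac{P+Zf_j(\rho)}{8\chi a_j}.
\end{equation}

(3.3) \emph{Amplification.} Apply $O_j$ to the first register of $\ket\Phi$, controlled on $j$. This encodes the vector
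\begin{equation}
\frac1{8\chi\|\mathbf a\|}\sum_{j=1}^d(X\om_j)\otimes\ket j=\frac{\|Y\|_F}{8\chi\|\mathbf a\|}\ket{\psi_Y}.
\label{eq:final}
\end{equation}
The estimated weights cancel, so their inaccuracy causes no error in the state. By Eq.~(\ref{eq:a}) the vector has norm at least $1/(65\chi)$. A last use of (P2d) prepares $\ket{\psi_Y}$.

\section{\label{sec:4}Runtime Analysis}

Step (1) locates $O(\log2d)$ eigenvalues and costs $\tO(k/\Delta)$. Steps (2.1) and (2.2) take $\tO(d)$ gates, and $d=O(\Delta^{-1/2})$ by Eq.~(\ref{eq:d}). Step (2.3) costs $\tO(k/\Delta)$. In step (3.2) the filter costs $\tO(k/\sqrt{\ell_j})$, and it is used $\tO(1/\sqrt{\ell_j})$ times together with step (3.1). Hence $O_j$ costs $\tO(k/\ell_j)$, where $\ell_j\ge\Delta$. There are only $O(\log2d)$ distinct operators $O_j$, and we apply them one after another under control. Step (3.3) repeats steps (2.1)--(3.2) $\tO(\chi)$ times.

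Filling the table of records would cost $\tO(dk/\Delta)$. We avoid this by sampling the records on demand, following the idea of Zhandry's compressed oracle \cite{Zhandry}.

The procedure that finds $\tau_j$ makes polylogarithmically many measurements, each after a circuit on polylogarithmically many qubits. Defer these measurements. By Appendix~\ref{app:A} this gives a unitary $\sum_j\ket j\bra j\otimes L_j$ of cost $\tO(k/\Delta)$ on polylogarithmically many qubits, such that measuring a designated part of $L_j\ket0$ yields $\tau_j$.

Give each $j$ its own memory register, and let $\mathcal L=\bigotimes_jL_j$. Let $\mathrm{Copy}_j$ add the designated part of register $j$ bitwise to a target register, and put $\mathrm{Read}=\sum_j\ket j\bra j\otimes\mathrm{Copy}_j$. The operation $\mathrm{Read}$ commutes with measurement of the designated parts. For all other registers, a sampled table is therefore equivalent to the unmeasured memory state $\mathcal L\ket0$. Conjugating the whole computation by $\mathcal L$ changes that state to $\ket0$, and changes each read to
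\begin{equation}
\mathcal L^\dagger\,\mathrm{Read}\,\mathcal L=\sum_j\ket j\bra j\otimes L_j^\dagger\,\mathrm{Copy}_j\,L_j .
\label{eq:lazy}
\end{equation}
All other gates, and the reduced state outside the memory, are unchanged. To implement Eq.~(\ref{eq:lazy}), swap register $j$ into a work space under control of $j$, apply $L_j$, copy, apply $L_j^\dagger$ and swap back. The cost is $\tO(k/\Delta+d)=\tO(k/\Delta)$. The memory has $\tO(d)$ ordinary qubits and is kept between calls, so all calls see the same records.

\begin{table}
\caption{\label{tab:1}Costs of the steps when records are sampled on demand.}
\begin{ruledtabular}
\begin{tabular}{ccc}
Steps & Cost of one use & Number of uses\\ \hline
(1) & $\tO(k/\Delta)$ & $1$\\
(2.1) & $\tO(d)$ & $\tO(\chi)$\\
(2.2), (2.3) & $\tO(k/\Delta)$ & $\tO(\chi)$\\
(3.1), (3.2) & $\tO(k/\lambda_d)$ & $\tO(\chi)$
\end{tabular}
\end{ruledtabular}
\end{table}

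Table~\ref{tab:1} collects the costs. With the errors chosen as in Appendix~\ref{app:A}, we have proved the following.

\begin{theorem}\label{thm:1}
Assume the setting of Sec.~\ref{sec:2} and row access to $A,B,C$. Let $0<\epsilon<1/2$.

(i) At cost $\tO(dk/\Delta)$ one can find a circuit of cost $\tO(\chi k/\Delta)$ which, with probability at least $1-\epsilon$, maps $\ket0$ to within $\epsilon$ of $\ket{\psi_Y}\ket0$ for a fixed choice of signs.

(ii) Any $N\ge1$ calls to this random circuit or its inverse, possibly controlled, can be simulated at total cost $\tO(N\chi k/\Delta)$, with no other preprocessing. In particular, $N$ copies of $\ket{\psi_Y}$ with one common random choice of signs can be prepared within trace distance $\epsilon$ at this cost.
\end{theorem}

The next theorem, proved in Appendix~\ref{app:B}, shows that little room is left.

\begin{theorem}\label{thm:2}
There is a constant $\epsilon_0>0$ with the following property. Let $d\ge1$, $k\ge\sqrt{8d}$, $0<\Delta\le1/(4d^2)$ and $\chi\ge1$. Suppose that, on every input satisfying Eq.~(\ref{eq:promise}) with $\gamma=0$, an algorithm outputs a state within trace distance $\epsilon_0$ of some mixture of the valid states $\ket{\psi_Y}$. Then it makes
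\begin{equation}
\Omega\Big(\Big(1+\frac{\chi}{d^{3/2}}\Big)\frac k\Delta\Big)
\label{eq:lower}
\end{equation}
queries. This holds already for invertible $S_W$, $D=d+2$ and $M=\mathrm{poly}(\chi k/\Delta)$. It holds even if the algorithm has row access to $X,A,B,C$ and can read a whole row of any of them in one query.
\end{theorem}

The ranges of $k$ and $\Delta$ are the full ones up to constants, by Eq.~(\ref{eq:d}) and because $k\ge\sqrt d$ when $\gamma=0$. The complexity is thus $\widetilde\Theta(k/\Delta)$ for every $d$ when $\chi=O(1)$, and $\widetilde\Theta(\chi k/\Delta)$ for every $\chi$ when $d$ is polylogarithmic.

Finally we compare with Eq.~(\ref{eq:old}). In Ref.~\cite{YGL}, $S_W$ has unit trace, and an effective condition number $k_\sigma$ places the eigenvalues of $S_W^{1/2}$ in $[1/k_\sigma,1]$. The estimates of the $\lambda_j$ serve there as labels, so $\epsilon_\lambda$ must resolve their gaps. We may therefore take $k=k_\sigma$ and $\Delta=\Theta(\epsilon_\lambda)$, and our cost becomes
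\begin{equation}
\tO(\chi k_\sigma/\epsilon_\lambda).
\end{equation}

Two remarks qualify the comparison. First, for $\gamma=0$ and invertible $S_W$ one has $k_\sigma\ge\sqrt D$ in both bounds, and the factor $\sqrt D$ that we remove comes on top of this. With regularization, $k$ can be independent of $D$. If $k_\sigma$ is instead read as the ratio of the extreme singular values of $A$, our cost is $\tO(\chi\sqrt Dk_\sigma/\epsilon_\lambda)$. For bounded $\chi$ this is still below Eq.~(\ref{eq:old}), since $k_\sigma/\epsilon_\lambda\le k_\sigma^2+\epsilon_\lambda^{-2}$.

Second, Eq.~(\ref{eq:old}) contains no factor $\chi$. Theorem~\ref{thm:2} with $d=1$ and constant $k,\Delta$ shows that such a factor cannot be omitted for general data. The derivation in Ref.~\cite{YGL} treats the $\om_j$ as orthonormal in its Eq.~(18), whereas in general they are only $S$-orthonormal. We have not relied on that derivation.

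\section{\label{sec:5}Conclusions}

We have given a quantum algorithm that prepares the LDA-reduced data at a cost linear in the effective condition number and in the inverse eigenvalue gap, and polylogarithmic in the inverse error. For centered data with classes of comparable sizes, it is optimal up to logarithmic factors for every target dimension. The signs of the features stay consistent between uses and the preparation can be inverted, so it can serve as the input oracle of another quantum algorithm.

Two questions remain. When both $\chi$ and $d$ are large, our bounds differ by a factor of up to $\min\{\chi,d^{3/2}\}$. When leading eigenvalues coincide, the target is defined only up to rotations, and we have not treated that problem.

\appendix

\section{\label{app:A}SUBROUTINES, ERRORS AND COHERENT CONTROL}

\emph{Subroutines.} In the arXiv version of Ref.~\cite{GSLW}, (P2a)--(P2d) follow from Theorem~31, Theorem~30, Corollary~67 (with the even polynomial) and Theorem~27, respectively.

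For (P3), use singular value estimation \cite{KP}, that is, phase estimation on the product of the two reflections associated with the encoding, boosted by taking a median. On a right singular vector with singular value $s$, it gives an estimate within $\eta$, except with probability $\delta$, using the encoding $O(\eta^{-1}\log(1/\delta))$ times. Take $\eta=h/(8\sqrt y)$. Accept if the estimate is within $\eta$ of $\{\sqrt\lambda:\lambda\in\mathcal I\}$, flip a flag qubit otherwise, and undo the estimation.

Orthogonal singular vectors lie in orthogonal invariant subspaces of the reflections. The encoded matrix is therefore $f(H^TH)$, where $f(s^2)$ is the acceptance probability. If $s^2\in\mathcal I$, an accurate estimate is accepted. Conversely, if an accurate estimate is accepted, then $s^2$ is within $2\eta(2\sqrt y+2\eta)<h$ of $\mathcal I$. So $f$ is uniformly within $\delta$ of a function as in (P3).

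\emph{Errors.} Suppose a unitary has block $H'$ with $\|H'-H\|\le\delta$ and $\|H\|\le1$. After adding an idle ancilla, the rest of its first block column has the form $Q(I-H'^\dagger H')^{1/2}$ with $Q$ an isometry. Replacing $H'$ by $H$ in this block column gives an isometry at distance at most $\delta+\sqrt{2\delta}$. Two isometries at distance $\eta$ differ by a unitary within $O(\eta)$ of the identity. The given unitary is thus within $O(\sqrt\delta)$ of an exact encoding of $H$. For $U_K$ we apply this separately for each class.

Replacing $T$ calls by exact ones changes the final state by $O(T\sqrt\delta)$. Our subroutines are nested to constant depth. We choose their errors and failure probabilities from the outermost level inwards, each inverse polynomial in $dN/\epsilon$ and in the number of calls at that level. A union bound then makes all records and estimates valid, and the total error is at most $\epsilon$. The cost grows by polylogarithmic factors only.

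\emph{Coherent control.} Step (2.3) and the unitary $L_j$ need circuits whose parameters are held in registers. The index $j$, the threshold $x$ and the filter endpoints enter only through reversible arithmetic, and a class enters only as the control of $U_K$. It remains to handle the lengths of the subroutines.

In Sec.~\ref{sec:anchor} these can be chosen as functions of $\lceil\log_2\widetilde\lambda_j\rceil$, which takes $O(R)$ values. In Sec.~\ref{sec:locate}, taking $y=32\theta_r^2$ for the filter $q_r$, they are functions of $(\theta_0,\dots,\theta_{R-1})$. Each $\theta_r$ is monotone in $x$ and takes $O(R)$ values, so this tuple takes $O(R^2)$ values. Each stage thus has polylogarithmically many possible circuit layouts, all of cost $\tO(k/\Delta)$. We run them in sequence, each controlled on being the one required.

\section{\label{app:B}PROOF OF THEOREM~\ref{thm:2}}

We reduce from approximate counting. For $1\le s\le w\le L/4$, distinguishing strings $z\in\{0,1\}^L$ of weight $w$ from those of weight $w+s$ with bounded error takes $\Omega(\sqrt{Lw}/s)$ quantum queries \cite{NW}. The weight will control a small rotation of the $p$th discriminant direction.

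\emph{Parameters.} If $\chi<d^{3/2}$, put $p=1$ and $b=0$. Otherwise put $p=d$ and $b=\lfloor\chi^2\rfloor-1$. Define
\begin{equation}
\begin{gathered}
\nu=d/p,\qquad \zeta=\sqrt{(\nu+b)/d}\ge1,\\
G=4p\Delta\le1/d,\qquad \xi=1/\lceil8\zeta/G\rceil .
\end{gathered}
\end{equation}
Then $G/(9\zeta)\le\xi\le G/(8\zeta)$. In both cases $k/\xi$ has the order of Eq.~(\ref{eq:lower}). For $1\le l\le d+1$ put
\begin{equation}
g_l=\begin{cases}1+(p+1-l)G,&l\le p+1,\\ (d+2-l)G,&l>p+1.\end{cases}
\end{equation}
These numbers lie in $(0,2]$ and decrease in steps of at least $G$. Their sum is at most $p+1+Gd^2\le3p$. Let $w$ be a positive multiple of $2(d+1)/\xi$, and let $L=w\lfloor k^2/2\rfloor\ge4w$. The hidden string has weight $(1+\xi')w$ with $\xi'\in\{0,\xi\}$. Determining $\xi'$ takes $\Omega(k/\xi)$ queries.

\emph{Data.} Let $\mathbf e_0,\dots,\mathbf e_{d+1}$ be the standard basis, and put $\mathbf f_\pm=(\mathbf e_p\pm\mathbf e_{p+1})/\sqrt2$. The residuals come in opposite pairs. Bit $z_i$ contributes the pair $\pm\mathbf f_+$ if $z_i=1$ and the pair $\pm\mathbf e_0$ otherwise. There are also $w$ fixed pairs along each of the $d$ vectors $\mathbf f_-$ and $\mathbf e_l$, $l\notin\{0,p,p+1\}$. Thus $M=2(L+dw)$. Distribute the pairs equally among $2(d+1)$ classes, independently of $z$. Give the classes the centroids
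\begin{equation}
\ob\pm\sqrt{w\nu g_l/m}\;\mathbf e_l,\qquad \ob=\sqrt{2wb/M}\;\mathbf e_{p+1}.
\end{equation}

The vector $\mathbf e_0$ is an eigenvector of $S_W$ with eigenvalue at least $2w$, and it is annihilated by $B$ and $C$. On its orthogonal complement,
\begin{equation}
\begin{split}
S_W&=2w\,(I+\xi'\mathbf f_+\mathbf f_+^T),\\
mS_B&=2w\nu\,\mathrm{diag}(g),\\
C^TC&=2w\,\big(\nu\,\mathrm{diag}(g)+b\,\mathbf e_{p+1}\mathbf e_{p+1}^T\big).
\end{split}
\label{eq:hard}
\end{equation}
Hence $\alpha^2/\sigma^2=L/w+d\le k^2$ and $m'/m+M\ob^TS_W^{-1}\ob\le1+b\le\chi^2$.

Write $m\Lambda_l=\nu g_l'$. By the min-max principle, $g_l/(1+\xi)\le g_l'\le g_l$, so $0\le g_l-g_l'\le2\xi\le G/4$. The order of the eigenvalues is preserved, and the normalized gaps are at least $(3G/4)/(3p)=\Delta$. This verifies Eq.~(\ref{eq:promise}).

\emph{Queries.} The matrices $B,C$ and the row norms of $A$ do not depend on $z$. Each row of $A$ or $X$ depends on at most one known position of $z$. The sum of the two squared row norms of $X$ in a pair is independent of $z$. So all Frobenius norms are fixed, and $V_X$ is a fixed preparation of the pair index followed by a rotation that depends on one bit. Every query allowed in the theorem can thus be simulated with $O(1)$ queries to $z$.

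\emph{The rotation.} The direction $\om_p$ has the form $(u\,\mathbf e_p+v\,\mathbf e_{p+1})/\sqrt{2w}$, with $1/(1+\xi)\le u^2+v^2\le1$. Row $p+1$ of Eq.~(\ref{eq:gep}) reads
\begin{equation}
v=g_p'\big[\xi'u/2+(1+\xi'/2)v\big].
\end{equation}
Since $1+3G/4\le g_p'\le1+G$, we get $v=0$ if $\xi'=0$. If $\xi'=\xi$, then
\begin{equation}
\Big|\frac vu\Big|=\frac{g_p'\xi/2}{g_p'(1+\xi/2)-1}\in\Big[\frac{4\xi}{9G},\frac{4\xi}{3G}\Big],
\end{equation}
so $|v|=\Theta(1/\zeta)$ and $|v|\le1/(6\zeta)$. When $b\ne0$ we have $p=d$, and $\om_p$ is the only retained direction that can have a component along $\mathbf e_{p+1}$. In all cases, therefore,
\begin{equation}
\|Y\|_F^2=d+\nu\sum_{l\le d}g_l'+bv^2\le5d .
\end{equation}

\emph{The test.} The unit vector $\varphi=C\mathbf e_{p+1}/\|C\mathbf e_{p+1}\|$ does not depend on $z$. From $A^TC=0$, $g_{p+1}=1$ and Eq.~(\ref{eq:hard}), we get $\varphi^TX\om_p=\sqrt{\nu+b}\;v$. Thus
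\begin{equation}
|\langle\varphi,p|\psi_Y\rangle|^2=\frac{d\,\zeta^2v^2}{\|Y\|_F^2}.
\label{eq:test}
\end{equation}
This probability does not depend on the signs of the columns. It is $0$ if $\xi'=0$, and at least an absolute constant $c_0>0$ if $\xi'=\xi$. With $\epsilon_0=c_0/3$, a constant number of runs of the algorithm determines $\xi'$ with bounded error. The algorithm therefore makes $\Omega(k/\xi)$ queries. Taking $w=2(d+1)/\xi$ gives $M=\mathrm{poly}(\chi k/\Delta)$, which completes the proof.

The construction uses balanced classes and an offset mean. Imbalance alone has the same effect. For $p=d$, take $\ob=0$, let $w$ be a multiple of $2(d+1+b)/\xi$, and make the two classes along $\mathbf e_{p+1}$ larger than the others by the factor $1+b$. Then Eq.~(\ref{eq:hard}) is unchanged and $m'/m=1+b\le\chi^2$. So each of the two terms in the definition of $\chi$ is needed.

\end{document}
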